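# Critical Step Lengths for the Split Common Fixed Point Problem with Self-Adjoint Affine Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized method for the split common fixed point problem in Hilbert spaces, with $n$th step of length $n^{-\alpha}$, $0<\alpha\le 1$. We consider consistent problems whose mappings are affine and demicontractive with bounded self-adjoint linear parts. Provided that an associated positive operator has no singular continuous spectrum near zero, we find all exponents for which the method converges weakly from every initial guess. If the spectrum near zero is absolutely continuous and fills an interval, the condition is $\alpha\ge 1/4$, so the steps need not be square summable. Spectral gaps can lower this threshold, and we give the exact criterion. If positive eigenvalues accumulate at zero, the condition is $\alpha>1/2$. We apply these results to split equality problems for convolution operators.

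## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given mappings $U$ on $H_1$ and $T$ on $H_2$, with fixed point sets $F(U)$ and $F(T)$, the split common fixed point problem of Censor and Segal [1] asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{P1}$$
Its solution set $S$ is always assumed to be nonempty. Put $W=(I-U)+A^*(I-T)A$. To avoid estimating $\|A\|$, Wang and Xu [2] prescribed the length $\tau_n>0$ of each step:
$$x_{n+1}=x_n-\rho_nWx_n,\qquad \rho_n=\frac{\tau_n}{\|Wx_n\|}.\tag{1}$$
If $Wx_n=0$, the method stops and the sequence is continued as a constant. For nonexpansive mappings they proved weak convergence under the condition
$$\sum_n\tau_n=\infty,\qquad\sum_n\tau_n^2<\infty.\tag{2}$$
Cui, Ceng, and Wang [3] extended this to Lipschitz continuous demicontractive mappings with the demiclosedness property, and applied it to the split equality problem. Condition (2) also underlies the related methods in [4, 5].

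In finite dimensions, square summability can be weakened. For a convex function with a nonempty bounded set of minimizers, normalized subgradient iterates approach that set whenever $\tau_n\to0$ and $\sum\tau_n=\infty$ [6]. For positive definite quadratics and constant step length, Arora, Li, and Panigrahi [7] showed that nondegenerate orbits approach a two-cycle along the top eigenvector. Neither result covers ill-posed problems in infinite dimensions. Results on the Landweber iteration with variable stepsizes in the classical range, such as [8], do not apply either, since the $\rho_n$ in (1) may be unbounded.

This suggests the following question: *for one given problem, how slowly may the step lengths decrease, and which property of the problem decides this?* We study it for
$$\tau_0=1,\qquad \tau_n=n^{-\alpha}\quad(n\ge1),\qquad 0<\alpha\le1,\tag{3}$$
where the theorems of [2, 3] require $\alpha>1/2$.

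Throughout, $U$ and $T$ are affine, with bounded self-adjoint linear parts $U_0\le I$ and $T_0\le I$. Such mappings satisfy the hypotheses of [3] and include all projections onto closed affine subspaces. The answer depends on the positive operator
$$B=(I-U_0)+A^*(I-T_0)A.$$
We prove that method (1), (3) converges weakly from every initial guess

* for all $\alpha$, if $B$ has closed range;
* exactly for $\alpha\ge1/4$, if the spectrum of $B$ near zero is absolutely continuous and fills an interval;
* exactly for $\alpha>1/2$, if positive eigenvalues of $B$ accumulate at zero.

The second statement is a case of our main result, Theorem 11, which gives the exact criterion for every ill-posed problem whose spectrum is absolutely continuous near zero. To our knowledge, neither the exponent $1/4$ nor the dependence on spectral type has been observed before.

We view the iteration as a transformation of spectral measures, as Akaike [9] and Pronzato, Wynn, and Zhigljavsky [10] did for steepest descent. Lemma 3(i) is akin to the invariant sets of [7]. Lemma 4 uses a standard averaging argument from logarithmic potential theory (see [11]).

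## 2. Preliminaries

For $z\in S$ we have $Wx=B(x-z)$ and $S=z+\ker B$. Let $P_S$ be the metric projection onto $S$, and put $v_n=x_n-P_Sx_0$. Then
$$v_{n+1}=v_n-\tau_n\frac{Bv_n}{\|Bv_n\|},\qquad v_n\in(\ker B)^\perp.\tag{4}$$
If the method stops, it does so at $P_Sx_0$. We assume $B\neq0$. Multiplying $B$ by a positive constant does not change (4).

**Definition 1.** (i) Problem (P1) is *ill-posed* if the range of $B$ is not closed, that is, if positive points of the spectrum $\operatorname{sp}(B)$ accumulate at $0$.

(ii) $B$ is *absolutely continuous near zero* if, for some $\varepsilon>0$, the spectral measure of every vector is absolutely continuous on $(0,\varepsilon)$.

(iii) The *bands* are the intervals $\Delta_j=(2^{-j}\|B\|,2^{1-j}\|B\|]$, $j\ge1$. For an ill-posed problem, let $j_1<j_2<\cdots$ be the indices of the bands that meet $\operatorname{sp}(B)$, and put
$$\Lambda_m=j_1+\cdots+j_m.$$
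Note that $\Lambda_m\ge m^2/2$.

**Definition 2.** Let $\mu$ be a finite positive measure with compact support in $[0,\infty)$, and write $|\mu|$ for its mass. The *run* of $\mu$ is defined by $p_0=1$ and
$$\mu_k=p_k^2\mu,\qquad b_k=\Big(\int\lambda^2\,d\mu_k\Big)^{1/2},\qquad r_k=\frac{b_k}{\tau_k},\qquad p_{k+1}(\lambda)=\Big(1-\frac{\lambda}{r_k}\Big)p_k(\lambda),$$
continuing as long as $b_k>0$.

If $\mu$ is the spectral measure of $v_0$, then $\mu_k$ is that of $v_k$, so $|\mu_k|=\|v_k\|^2$ and $r_k=1/\rho_k$. Wherever $b_0,\dots,b_{k-1}>0$, the numbers $b_k$, $|\mu_k|$ and the coefficients of $p_k$ are continuous functions of finitely many moments of $\mu$. We refer to this as *continuity of runs*.

**Lemma 3.** *Let $\|B\|=1$, $\tau_n\to0$, and $\sum\tau_n=\infty$. Suppose that method (1) does not stop, and let $\mu$ be the spectral measure of $v_0$.*

*(i) If $\rho_k\le2^j$, then $\mu_{k+1}(\Delta_j)\le\mu_k(\Delta_j)$. If $\rho_k>2^j$, then $\mu_{k+1}(\Delta_1\cup\dots\cup\Delta_j)\le\tau_k^2$.*

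*(ii) $\mu_n(\Delta_j)\to0$ for every $j$.*

*(iii) If $\{x_n\}$ is bounded, it converges weakly to $P_Sx_0$.*

*(iv) If $\mu$ vanishes near $0$, or if $\sum\tau_n^2<\infty$, then $\{x_n\}$ converges strongly to $P_Sx_0$.*

*Proof.* (i) We have $(1-t)^2\le1$ on $[0,2]$ and $(1-t)^2\le t^2$ on $[1,\infty)$. Apply this with $t=\rho_k\lambda$, and use $\int\rho_k^2\lambda^2d\mu_k=\tau_k^2$.

(ii) If $\rho_k>2^j$ infinitely often, this follows from (i). Otherwise $\mu_k(\Delta_j)$ is eventually nonincreasing. Suppose its limit is positive. Then $b_k$ is bounded away from zero, so $\rho_k\to0$. Hence $|\mu_k|$ is eventually nonincreasing, $b_k$ is bounded above, and $\sum\rho_k=\infty$. This contradicts the inequality $\mu_{k+1}(\Delta_j)\le(1-2^{-j}\rho_k)^2\mu_k(\Delta_j)$, which holds for large $k$.

(iii) The spectral subspaces of the bands span a dense subspace of $(\ker B)^\perp$, so (ii) applies.

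(iv) The first case follows from (ii). In the second, (ii) and $(1-t)^2\le1+t^2$ give
$$\limsup_n|\mu_n|\le\mu_k((0,\varepsilon))+\sum_{i\ge k}\tau_i^2$$
for all $k$ and $\varepsilon>0$. Let $\varepsilon\to0$ and then $k\to\infty$. □

In particular, if $B$ has closed range, method (1), (3) converges strongly for every $\alpha$.

## 3. The Case for Absolutely Continuous Spectrum

We first show that absolute continuity limits how often $\rho_k$ can be large. This gives a sufficient condition for convergence, which we then prove to be necessary for the steps (3).

**Lemma 4.** *In the setting of Lemma 3, suppose that $\mu$ has a nonzero absolutely continuous part. Then there is $C>0$ such that*
$$\sum_{k<n}\log_2^+\rho_k\le Cn\qquad(n\ge1).$$

*Proof.* Choose $X\subset(0,1]$ of Lebesgue measure $h>0$, and $c>0$, such that $\mu\ge c\,\mathbf 1_X\,d\lambda$. For every $\rho>0$,
$$\frac1h\int_X\log|1-\rho\lambda|\,d\lambda\ge\log^+\rho-\log2-\frac2h.$$
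Indeed, for $\rho\le1/2$ the integrand is at least $-\log2$. For $\rho>1/2$ it equals $\log\rho+\log|\lambda-1/\rho|$, and we use $\int_{-1}^1\log|t|\,dt=-2$.

Summing over $\rho=\rho_0,\dots,\rho_{n-1}$ and applying Jensen's inequality, we obtain
$$\sum_{k<n}\log^+\rho_k-n\Big(\log2+\frac2h\Big)\le\frac1h\int_X\log|p_n|\,d\lambda\le\frac12\log\frac{\|v_n\|^2}{ch}.$$
Since $\|v_n\|\le\|v_0\|+n\sup_k\tau_k$, the lemma follows. □

**Theorem 5.** *Let (P1) be ill-posed and let $B$ be absolutely continuous near zero. Suppose that $0<\alpha\le1/4$, $\sum\tau_n=\infty$, and*
$$\tau_n=O(n^{-\alpha}),\qquad m=O(\Lambda_m^{2\alpha}).$$
*Then every sequence generated by (1) converges weakly to $P_Sx_0$. If either $O$ can be replaced by $o$, the convergence is strong.*

*Proof.* We may assume that $\|B\|=1$ and that the method does not stop. By Lemma 3(iv), we may also assume that $\mu$ does not vanish near $0$. Then Lemma 4 applies.

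Fix $\ell$ and $n$, and let $\Omega_\ell=\bigcup_{i>\ell}\Delta_{j_i}$. For a band $\Delta_j\subset\Omega_\ell$, let $k(j)$ be the last $k<n$ with $\rho_k>2^j$. By Lemma 3(i), the bands for which there is no such $k$ have total $\mu_n$-mass at most $\mu(\Omega_\ell)$.

Let $k_1<\dots<k_m$ be the values taken by $k(j)$. By Lemma 3(i), the bands with $k(j)=k_i$ have total $\mu_n$-mass at most $\tau_{k_i}^2$. Since $k(j)$ is nonincreasing in $j$, their indices are at least $j_{m-i+1}$. Hence $\log_2\rho_{k_i}\ge\max(\ell,j_{m-i+1})$, and Lemma 4 gives
$$C(k_i+1)\ge\max(\ell,\ j_m+\dots+j_{m-i+1})\ge\max\Big(\ell,\frac{i\Lambda_m}{m}\Big).$$

Put $\theta_\ell=\sup\{\tau_k(k+1)^\alpha:C(k+1)\ge\ell\}$. As $\sum_{i\le m}i^{-2\alpha}\le2m^{1-2\alpha}$, we get
$$\sum_{i=1}^m\tau_{k_i}^2\le2C^{2\alpha}\theta_\ell^2\,\frac{m}{\max(\ell,\Lambda_m)^{2\alpha}}.$$
Lemma 3(ii) disposes of the bands outside $\Omega_\ell$. Therefore
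$$\limsup_n\|v_n\|^2\le\mu(\Omega_\ell)+2C^{2\alpha}\theta_\ell^2\sup_{m\ge1}\frac{m}{\max(\ell,\Lambda_m)^{2\alpha}}.$$
The right side is finite, so Lemma 3(iii) gives weak convergence. Under either $o$-hypothesis it tends to zero as $\ell\to\infty$. □

*Remark 6.* For $\alpha=1/4$ the hypothesis on $\Lambda_m$ always holds. Moreover, for an arbitrary $B$ with nonclosed range, the proof covers every initial error whose spectral measure has a nonzero absolutely continuous part.

We turn to necessity. **Until the end of Lemma 10, we assume that (P1) is ill-posed, $B$ is absolutely continuous near zero, the steps are given by (3), and $\sup_m m/\Lambda_m^{2\alpha}=\infty$.** In particular, $\alpha<1/4$.

The interval of absolute continuity contains uncountably many spectral points, and only countably many of them are isolated from the left. We may therefore rescale $B$ so that it is absolutely continuous on $(0,1]$ and $1$ is a limit of smaller spectral points.

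Put $L=1000$. For $m$ in some infinite set $\mathcal M$, there are positive points $s_0,\dots,s_{m-1}\in\operatorname{sp}(B)$, depending on $m$, such that
$$s_{j+1}\ge L^2s_j,\qquad s_{m-1}\le2^{-m},\qquad\sum_{j<m}\log\frac L{s_j}=o\big(m^{1/(2\alpha)}\big).\tag{5}$$
Indeed, $\Lambda_M=o(M^{1/(2\alpha)})$ along a subsequence. For large such $M$, take $m=\lfloor M/42\rfloor$ and choose $s_i$ in the band of index $j_{M-21i}$.

The construction uses an auxiliary atom at $\lambda=1$. Its oscillation damps the mass introduced earlier, and its weight is tuned so that the run almost reaches the solution at a time $N$. The next $m$ steps leave mass of order $\tau_N^2$ at each $s_j$. We then replace a fixed fraction of the atom by genuine spectral mass, and repeat.

The run will follow the scalar orbit that reaches zero at time $N$:
$$\bar b_N=0,\qquad \bar b_k=\tau_k-\bar b_{k+1},\qquad\bar r_k=\bar b_k/\tau_k\qquad(2\le k<N).$$
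Put $\gamma=\alpha e^{-32}/16$.

**Lemma 7.** *(i) We have $\alpha(N-k)/(2N)\le\bar r_k\le1$. If $k\ge N/2$ and $N-k$ is even, then $\bar r_k\le\alpha(N-k)/N$. For fixed $K\ge100$ and large $N$, $0.49\le\bar r_K\le0.51$.*

*(ii) Let $2\le K\le N/2$, $K\le k\le N$, and $1/N\le q\le\gamma$. If $\bar r_i/2\le a_i\le2\bar r_i$ for $K\le i<k$, then*
$$\prod_{K\le i<k}\Big(1-\frac q{a_i}\Big)^2\le e^{-q(k-K)}.$$

*Proof.* (i) The differences $d_i=\tau_i-\tau_{i+1}$, $i\ge1$, decrease and satisfy $d_i\le\alpha\tau_i/i$. For even $N-k$ we have $\bar b_k=d_k+d_{k+2}+\dots+d_{N-2}$. Hence $\bar r_k\le\alpha(N-k)/(2k)$ and
$$\tfrac12(\tau_k-\tau_N)\le\bar b_k\le\tfrac12\tau_{k-1}.$$
For odd $N-k$, it follows that
$$\tfrac12\tau_k\le\bar b_k\le\tau_k-\tfrac12(\tau_{k+1}-\tau_N).$$
These bounds and the inequality $1-t^\alpha\ge\alpha(1-t)$ on $[0,1]$ prove (i).

(ii) Write $l=N-i$ and $l_0=4qN/\alpha\ge2$. By (i), $q/a_i\le l_0/l$. For $l\ge l_0$ this gives
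$$0\le1-q/a_i\le e^{-q/a_i}\le e^{-q/2}.$$
If all factors are of this kind, we are done.

Otherwise the product contains every factor with $l_0\le l\le N/2$. For even $l$ in this range, (i) gives $q/a_i\ge l_0/(8l)$. The sum of $1/l$ over these even $l$ is at least
$$\frac12\log\frac N{4l_0}=\frac12\log\frac\alpha{16q}\ge16.$$
Thus the factors with $l\ge l_0$ have product at most $e^{-2l_0}$. The others have product of modulus at most $\prod_{1\le l<l_0}(l_0/l)\le e^{l_0}$. Since $l_0\ge qN$, (ii) follows. □

Put $C_1=4(6/\alpha)^3$. Fix $\kappa\in(0,1)$ and an integer $K_0\ge100$ with
$$C_1(5K_0^{-1/2}+2\kappa)\le\alpha/100.\tag{6}$$
Let $\delta_s$ denote the unit mass at $s$.

**Definition 8.** Let $v\in H_1$ have spectral measure $\nu$ with compact support in $(0,\gamma)\cup(1-\gamma,1)$. Let $J\subset(0,\infty)$ be a compact interval and let $K\ge K_0$. The *runs of the triple* $(v,J,K)$ are those of $\mu=\nu+w\delta_1$, $w\in J$. The triple is *admissible* if each of its runs has $b_0,\dots,b_K>0$ and
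$$\int_{(0,\gamma)}\lambda^{1/2}d\mu_K<K^{-2},\qquad\mu_K((1-\gamma,1))<\kappa\,\mu_K(\{1\}),\tag{7}$$
and if
$$\min_{w\in J}r_K<0.4,\qquad\max_{w\in J}r_K>0.6.\tag{8}$$

**Lemma 9.** *Let $(v,J,K)$ be admissible. There is $c>0$ such that the following holds for all large $N$ and every measure $\sigma$ on $(0,N^{-10}]$ with $|\sigma|\le\tau_N^2$. There is a compact interval $J^*\subset J$ such that the runs of $\mu=\nu+\sigma+w\delta_1$, $w\in J^*$, satisfy:*

*(i) $b_k>0$ for $k<N$, and $\int p_N^2\,d\nu\le e^{-cN}$;*

*(ii) $|p_N-1|\le1/N$ on $(0,N^{-10}]$;*

*(iii) $\mu_N(\{1\})^{1/2}$ takes every value in $[0,N^{-3}]$ as $w$ ranges over $J^*$.*

*Proof.* By continuity of runs, positivity of $b_0,\dots,b_K$ and conditions (7), (8) survive the addition of $\sigma$ when $N$ is large. Also, $r_0,\dots,r_K$ are bounded away from zero uniformly in $N$, $\sigma$, and $w$. Write $\nu_k=p_k^2\nu$.

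*Step 1: tolerances.* Define the following continuous functions of $w\in J$:
$$g_k=\frac1{\mu_K(\{1\})}\int_{(1-\gamma,1)}(1-\lambda)e^{-(1-\lambda)(k-K)}d\nu_K,$$
$$D_k=\begin{cases}C_1\big(K^{-1/2}k^{-5/4}+\tau_kg_k\big),&K\le k\le N/2,\\ N^{-3},&N/2<k\le N-2,\end{cases}\qquad E_k=N^{-2}+\sum_{i=k}^{N-2}D_i.$$
By (7), $\sum_{k\ge K}g_k\le2\kappa$. Also $\sum_{i\ge k}i^{-5/4}\le5k^{-1/4}\le5\tau_k$. Hence (6) gives $E_k\le\alpha\tau_k/50$ for $k\le N/2$, while $E_k\le2N^{-2}$ for $k>N/2$.

By Lemma 7(i), $\min(\bar b_k,\bar b_{k+1})$ is at least $\alpha\tau_k/5$ for $K\le k\le N/2$, and at least $\alpha\tau_k/(3N)$ for $K\le k\le N-2$. Therefore
$$E_k\le\tfrac1{10}\min(\bar b_k,\bar b_{k+1})\qquad(K\le k\le N-2).\tag{9}$$

*Step 2: runs within the tolerances.* Let $K\le k\le N-1$, and suppose that
$$|b_i-\bar b_i|\le E_i\qquad(K\le i\le k).\tag{10}$$
For $K\le i\le\min(k,N-2)$, (9) shows that $r_i/\bar r_i$ and $(1-r_i)/\bar r_{i+1}$ lie in $[1/2,2]$, and that
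$$\min(r_i,1-r_i)\ge\begin{cases}\alpha/6,&i\le N/2,\\ \alpha/(4N),&i>N/2.\end{cases}\tag{11}$$

For large $N$, the support of $\nu$ has distance at least $1/N$ from $\{0,1\}$. On $(0,\gamma)$ we apply Lemma 7(ii) with $q=\lambda$. On $(1-\gamma,1)$ we apply it with $q=1-\lambda$ and indices shifted by one, using the identity
$$\frac{1-\lambda/r}{1-1/r}=1-\frac{1-\lambda}{1-r}.$$
Since $\mu_k(\{1\})\le b_k^2$, we obtain
$$\nu_k\le e^{-\lambda(k-K)}\nu_K\ \text{ on }(0,\gamma),\qquad\nu_k\le\frac{b_k^2\,e^{-(1-\lambda)(k-K)}}{\mu_K(\{1\})}\,\nu_K\ \text{ on }(1-\gamma,1).\tag{12}$$
In particular, for some $c>0$ depending only on the triple,
$$|\nu_k|\le e^{-cN}\qquad\text{if }k>N/2.\tag{13}$$
Moreover, $\sum_{i<k}1/r_i=O(N^2)$ by (11). Thus $|p_k-1|\le1/N$ on $(0,N^{-10}]$, and
$$\int\lambda^2p_k^2\,d\sigma\le4N^{-20}.\tag{14}$$

We claim that, if $k\le N-2$, then
$$|b_{k+1}+b_k-\tau_k|\le D_k.\tag{15}$$
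Direct expansion gives
$$b_{k+1}^2-(\tau_k-b_k)^2=r_k^{-2}\int\lambda^2(1-\lambda)(2r_k-1-\lambda)\,d\mu_k.$$
Since $0<r_k<1$, it follows that
$$|b_{k+1}+b_k-\tau_k|\le\frac{2}{r_k^2(1-r_k)\tau_k}\int\lambda^2(1-\lambda)\,d\mu_k.\tag{16}$$
The atom at $1$ does not contribute to this integral. For $k>N/2$, the right side is $O(N^{-16})$ by (11), (13), and (14), which proves (15).

For $k\le N/2$, we use $\lambda^{3/2}e^{-\lambda l}\le(l+1)^{-3/2}$ for $0\le\lambda\le1/2$ and $l\ge0$, together with $k-K+1\ge k/K$. By (7) and (12),
$$\int_{(0,\gamma)}\lambda^2d\nu_k\le K^{-1/2}k^{-3/2}\le K^{-1/2}k^{-5/4}\tau_k.$$
By (14), the contribution of $\sigma$ obeys the same bound. By (12), the contribution of $(1-\gamma,1)$ is at most $\tau_k^2g_k$. Now (11) and (16) give (15).

*Step 3: choice of $w$.* We use a standard shooting argument. Put $f_k=(-1)^k(b_k-\bar b_k)/E_k$. By (8), (9), and Lemma 7(i), the range of $f_K$ contains $[-1,1]$. So some compact interval $J_K\subset J$ has $f_K(J_K)=[-1,1]$.

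Suppose that $J_K\supset\dots\supset J_k$ satisfy $f_i(J_i)=[-1,1]$, where $k\le N-2$. On $J_k$, both (10) and (15) hold, and $f_{k+1}$ is continuous. Since $\bar b_k+\bar b_{k+1}=\tau_k$, (15) reads
$$|E_{k+1}f_{k+1}-E_kf_k|\le E_k-E_{k+1}.$$
Thus $f_{k+1}\ge1$ where $f_k=1$, and $f_{k+1}\le-1$ where $f_k=-1$. Hence some compact interval $J_{k+1}\subset J_k$ has $f_{k+1}(J_{k+1})=[-1,1]$.

Take $J^*=J_{N-1}$. On this interval, $b_{N-1}-\tau_{N-1}$ ranges over $[-N^{-2},N^{-2}]$. In particular $r_{N-1}\ge1/2$, so $|p_N|\le|p_{N-1}|$ on $[0,1]$. This and (13) give (i), and the bound $\sum_{i<N}1/r_i=O(N^2)$ gives (ii). Finally,
$$\mu_N(\{1\})^{1/2}=|b_{N-1}-\tau_{N-1}|\,\frac{\mu_{N-1}(\{1\})^{1/2}}{b_{N-1}},$$
and the last fraction tends to $1$ by (13) and (14). The intermediate value theorem gives (iii). □

**Lemma 10.** *Let $(v,J,K)$ be admissible and let $R,\eta>0$. There is an admissible triple $(v',J',K')$ with $K'>K$ such that:*

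*(i) the spectral measures of $v$ and $v'-v$ have disjoint supports, and $\|v'-v\|^2\ge(\kappa/3)\min J'$;*

*(ii) every run $\mu'$ of the new triple has $|\mu'_{K'}|>R$;*

*(iii) for every such run there is a run $\mu$ of the old triple with $\big||\mu'_k|-|\mu_k|\big|<\eta$ for all $k\le K$.*

*Proof.* Let $m\in\mathcal M$ be large, and put
$$N=\big\lfloor(m/(5R))^{1/(2\alpha)}\big\rfloor,\qquad K'=N+m,\qquad\tau=\tau_N.$$
Then $m\tau^2\ge5R$, $m=o(N)$, and $2^{-m}\le N^{-10}$. All $o(1)$ terms below are uniform as $m\to\infty$ in $\mathcal M$. With the points (5), define
$$t_j=\frac{s_j}L,\qquad\pi_j=t_0\cdots t_j,\qquad y_j=\frac{\tau\pi_j}{s_j^{\,j+1}},\qquad\sigma=\sum_{j<m}y_j^2\delta_{s_j}.$$
By (5), $\pi_{m-1}=e^{-o(N)}$ and $\pi_{m-1}\le N^{-10}$. Also $y_j\le\tau L^{-j-1}$, so Lemma 9 applies to $\sigma$. Write
$$\mu_N(\{1\})^{1/2}=\beta\tau\pi_{m-1}.$$
By Lemma 9(iii), we may shrink $J^*$ to a compact interval on which the range of $\beta$ is $[1/4,1]$.

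*Step 1: the next $m$ stepsizes.* Put $\Pi_k=r_N\cdots r_{N+k}$ and $Q_k(\lambda)=\lambda\prod_{i<k}(\lambda-r_{N+i})$. Definition 2 gives
$$\tau_{N+k}^2\Pi_k^2=\int Q_k^2\,d\mu_N.\tag{17}$$
We show by induction on $k$ that
$$\frac{\Pi_k}{\pi_k}\in[0.99,1.01]\quad(k\le m-2),\qquad\frac{\Pi_{m-1}}{\pi_{m-1}\sqrt{1+\beta^2}}\in[0.99,1.01].\tag{18}$$

Assume this for the indices below $k$. Then $r_{N+i}/t_i\in[1/2,2]$ for $i<k$. Put $c_j=y_j|Q_k(s_j)|/(\tau\pi_k)$. There are three cases.

* For $j=k$, we have $c_k=\prod_{i<k}(1-r_{N+i}/s_k)\in[1-1/L,1]$.
* For $j>k$, we have $|Q_k(s_j)|\le s_j^{k+1}$. Hence $c_j\le\prod_{k<i\le j}(t_i/s_j)\le L^{-(j-k)}$.
* For $j<k$, the factor $|s_j-r_{N+i}|$ is at most $s_j$ if $i\le j$, and at most $2t_i$ if $j<i<k$. Hence $c_j\le2^{k-j-1}s_j/t_k\le L^{-(k-j)}$.

Divide (17) by $(\tau\pi_k)^2$. By these estimates and Lemma 9(ii), the points $s_j$ together contribute a number in $[0.997,1.001]$. Since $|Q_k|\le1$ on $[0,1]$, the measure $p_N^2\nu$ contributes at most $e^{-cN+o(N)}$. The atom at $1$ contributes $(\beta Q_k(1)\pi_{m-1}/\pi_k)^2$, which is $o(1)$ for $k\le m-2$ and $\beta^2+o(1)$ for $k=m-1$.

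As $\tau_{N+k}/\tau=1+o(1)$, this proves (18). Consequently $r_{N+i}/t_i\in[1/2,2]$ for all $i<m$.

*Step 2: the state at time $K'$.* For $j<m$,
$$\mu_{K'}(\{s_j\})^{1/2}=\tau\,\frac{\pi_j}{\Pi_j}\,p_N(s_j)\prod_{i\le j}\Big(1-\frac{r_{N+i}}{s_j}\Big)\prod_{j<i<m}\Big(1-\frac{s_j}{r_{N+i}}\Big).$$
Each of the two products lies in $[0.99,1]$, so this quantity lies in $[\tau/2,2\tau]$. Thus
$$|\mu_{K'}|\ge m\tau^2/4>R.\tag{19}$$

The polynomial $p_{K'}/p_N$ has modulus at most $1/\Pi_{m-1}$ on $[0,1]$, and modulus $(1+o(1))/\Pi_{m-1}$ at $1$. Hence
$$\int p_{K'}^2\,d\nu\le e^{-cN/2},\qquad0.98\le\frac{\mu_{K'}(\{1\})^{1/2}}{\tau\beta/\sqrt{1+\beta^2}}\le1.02.$$
It follows that
$$\int_{(0,\gamma)}\lambda^{1/2}d\mu_{K'}\le4m2^{-m/2}+e^{-cN/2}<(K')^{-2},\qquad\frac{\mu_{K'}((1-\gamma,1))}{\mu_{K'}(\{1\})}=o(1).\tag{20}$$
Also $b_{K'}^2=\mu_{K'}(\{1\})+o(\tau^2)$. So $r_{K'}<0.4$ when $\beta=1/4$, and $r_{K'}>0.6$ when $\beta=1$.

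Now fix $m$ so large that all of this holds, that the ratio in (20) is below $\kappa/4$, that $s_{m-1}$ lies below $\gamma$ and below the support of $\nu$, and that adding $\sigma$ changes each $|\mu_k|$, $k\le K$, by less than $\eta/2$.

*Step 3: replacing atoms by vectors.* For small $\varepsilon>0$, choose unit vectors $u_j$ with spectral support in $[s_j-\varepsilon,s_j+\varepsilon]$. Choose also a unit vector $u$ with compact spectral support in $(1-\varepsilon,1)$, which is possible by our scaling of $B$. Put
$$a=\frac\kappa3\min J^*,\qquad v'=v+\sum_{j<m}y_ju_j+\sqrt a\,u,\qquad J'=J^*-a.$$
For small $\varepsilon$ the summands of $v'$ have disjoint spectral supports in $(0,\gamma)\cup(1-\gamma,1)$. This proves (i).

Let $\nu'$ be the spectral measure of $v'$. As $\varepsilon\to0$, each moment of $\mu'=\nu'+(w-a)\delta_1$ tends to that of $\nu+\sigma+w\delta_1$, uniformly for $w\in J^*$. For small $\varepsilon$, continuity of runs therefore gives (ii), (iii), and positivity of $b_0,\dots,b_{K'}$. It also gives (8) and the first inequality of (7) at time $K'$. For the second inequality, we have, uniformly in $w$,
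$$\lim_{\varepsilon\to0}\frac{\mu'_{K'}((1-\gamma,1))}{\mu'_{K'}(\{1\})}\le\frac{w\kappa/4+a}{w-a}\le\frac{7\kappa}8.$$
So the new triple is admissible. □

**Theorem 11.** *Let (P1) be ill-posed and let $B$ be absolutely continuous near zero. Method (1), (3) converges weakly from every initial guess if and only if*
$$\sup_{m\ge1}\frac m{\Lambda_m^{2\alpha}}<\infty.\tag{21}$$
*In that case the limit is $P_Sx_0$, and the convergence is strong if $m/\Lambda_m^{2\alpha}\to0$. If (21) fails, some initial guess generates an unbounded sequence.*

*Proof.* The convergence statements follow from Theorem 5. For $\alpha>1/4$ we apply that theorem with the exponent $1/4$, using $\tau_n=o(n^{-1/4})$.

Suppose that (21) fails. The triple given by $v^{(0)}=0$, $K^{(0)}=K_0$, and
$$J^{(0)}=\{(\tau_0+\dots+\tau_{K_0-1}+t\tau_{K_0})^2:\ 1/3\le t\le2/3\}$$
is admissible, because its runs have $r_{K_0}=t$. For $i=1,2,\dots$, apply Lemma 10 with $R=i+1$ and $\eta=2^{-i}$ to obtain $(v^{(i)},J^{(i)},K^{(i)})$. Every run of the $i$th triple satisfies
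$$|\mu|\le\max J^{(0)}+1,\qquad|\mu_{K^{(j)}}|>j\quad(1\le j\le i).\tag{22}$$

The increments $v^{(i)}-v^{(i-1)}$ are nonzero and mutually orthogonal. By (22), their squared norms are summable. Hence $v^{(i)}$ converges to a vector $v_0\ne0$ whose spectral measure $\nu$ is carried by $(0,1)$.

By Lemma 10(i), $\min J^{(i)}\to0$. If $\nu^{(i)}$ is the spectral measure of $v^{(i)}$, the moments of $\nu^{(i)}+(\min J^{(i)})\delta_1$ therefore converge to those of $\nu$. Since $\nu$ is nonzero and has no atoms, its run never stops. Continuity of runs and (22) now show that the sequence (4) starting at $v_0$ has $\|v_{K^{(j)}}\|^2\ge j$ for all $j$. Take $x_0=z+v_0$ with $z\in S$. □

**Corollary 12.** *Suppose that $B$ is absolutely continuous near zero and that $\operatorname{sp}(B)\supset[0,\varepsilon]$ for some $\varepsilon>0$. Then method (1), (3) converges weakly from every initial guess if and only if $\alpha\ge1/4$. For $\alpha>1/4$ it converges strongly.*

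*Proof.* Here $j_m=m+O(1)$, so $\Lambda_m\sim m^2/2$. □

*Remark 13.* Every threshold in $(0,1/4]$ occurs. Let $p\ge1$ and $j_m=\lceil m^p\rceil$. Let $B$ be multiplication by $\lambda$ on $L^2\big(\bigcup_m[3\cdot2^{-j_m-1},2^{1-j_m}]\big)$, realized by $U=I$, $T=0$, and $A=B^{1/2}$. Then (21) holds exactly when $\alpha\ge1/(2p+2)$.

## 4. The Case for Point Spectrum

In this section, positive eigenvalues of $B$ accumulate at zero and the steps are given by (3). We show that the threshold is then $1/2$, however sparse the spectrum is.

Let $\Phi_{N,N'}$ be the map $v_N\mapsto v_{N'}$ defined by (4). It is smooth on the open set where $Bv_k\ne0$ for $N\le k<N'$. The derivative of the $k$th step is
$$h\mapsto h-\rho_k\big(Bh-\langle Bh,u_k\rangle u_k\big),\qquad u_k=Bv_k/\|Bv_k\|.\tag{23}$$
If $v_k$ lies in a $B$-invariant subspace, this derivative preserves that subspace and equals $I-\rho_kB$ on its orthogonal complement.

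**Definition 14.** A *loop on* $[N,N']$ is a pair $(V,v)$ with the following properties. The space $V$ is spanned by finitely many eigenvectors of $B$ with positive eigenvalues, $v\in V$, $\Phi_{N,N'}(v)=0$, and the derivative of $\Phi_{N,N'}|_V$ at $v$ is invertible. We allow the trivial loop $(\{0\},0)$ on $[N,N]$.

**Lemma 15.** *For all $N,m\ge0$ and $\varepsilon>0$, there is a loop $(V,v)$ on some $[N,N']$, $N'\ge N+m$, with $\|v\|<\varepsilon$, $\|B|_V\|<\varepsilon$, $\rho_k>1/\varepsilon$ for $N\le k<N'$, and*
$$\|\Phi_{N,N+m}(v)\|^2>\sum_{k=N}^{N+m-1}\tau_k^2-\varepsilon.$$

*Proof.* We use induction on $m$. For $m=0$ take the trivial loop. For $m\ge1$, take a loop $(V,v)$ on $[N+1,N']$ for $m-1$ and a small $\varepsilon'<\min(\varepsilon,\tau_N/2)$.

Consider the scalar recursion $c_{k+1}=c_k-\tau_k\operatorname{sgn}c_k$, $k\ge N'$. All its orbits tend to zero. The starting values that reach zero in finitely many steps are dense, since otherwise some open interval would be translated rigidly at every step. Choose such a value $c$ with
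$$0<c+\sqrt{\tau_N^2-\|v\|^2}<\varepsilon'.$$

Let $e\perp V$ be a unit eigenvector with a small eigenvalue $s>0$, and identify $V\oplus\mathbb Re$ with $V\times\mathbb R$. Start at time $N$ from $(su,a)$, where $u\in V$ and $a>0$. The next iterate is
$$\big(su-\tau_NBu/g,\ a-\tau_Na/g\big),\qquad g=\sqrt{\|Bu\|^2+a^2}.$$
For $s=0$, this formula defines a diffeomorphism from $V\times(0,\infty)$ onto
$$\big\{(y,t):\ \|y\|<\tau_N,\ t>-\sqrt{\tau_N^2-\|y\|^2}\big\}.$$
Its inverse is given by $a=t+\sqrt{\tau_N^2-\|y\|^2}$ and $Bu=-ay/\sqrt{\tau_N^2-\|y\|^2}$. Let $(u_*,a_*)$ be the preimage of $(v,c)$, so that $a_*<\varepsilon'$.

The steps $N+1\le k<N'$ have the form
$$(y,t)\mapsto(y,t)-\tau_k\frac{(By,st)}{\sqrt{\|By\|^2+s^2t^2}}.$$
They are smooth in $(y,t,s)$ for $y\ne0$, and at $s=0$ they compose to $\Phi_{N+1,N'}\times\mathrm{id}$. By the implicit function theorem, for small $s$ there is $(u,a)$, tending to $(u_*,a_*)$ as $s\to0$, such that $\Phi_{N,N'}(su,a)=(0,c)$, with invertible derivative on $V\times\mathbb R$.

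From time $N'$ on, the orbit follows the scalar recursion and reaches zero at a time $N''$ independent of $s$. In these steps $\rho_k=\tau_k/(s|c_k|)\to\infty$ as $s\to0$. By (23), their derivatives are the identity on $\mathbb Re$ and $I-\rho_kB$ on $V$, so they are invertible for small $s$. We thus have a loop on $[N,N'']$.

As $s\to0$, its initial norm tends to $a_*$, its stepsize $\rho_N$ tends to infinity, and its stepsizes for $N<k<N'$ tend to those of the old loop. Its squared norm at time $N+m$ tends to $\|\Phi_{N+1,N+m}(v)\|^2+c^2$. Since $c^2\to\tau_N^2$ as $\varepsilon'\to0$, it suffices to take first $\varepsilon'$ and then $s$ small. □

**Theorem 16.** *Suppose that positive eigenvalues of $B$ accumulate at zero. If $\alpha>1/2$, method (1), (3) converges strongly from every initial guess. If $\alpha\le1/2$, some initial guess generates an unbounded sequence.*

*Proof.* The first statement follows from Lemma 3(iv). Let $\alpha\le1/2$, let $(V,v)$ be a loop on $[0,N]$, and let $R>0$. We claim that there are loops on longer intervals $[0,N']$ that start arbitrarily near $v$ and have an iterate of norm greater than $R$.

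Choose $\eta>0$ below all eigenvalues of $B|_V$, with $\eta\rho_k<1/2$ for $k<N$. Let $Z$ be the spectral subspace of $(0,\eta]$. By (23), the derivative of $\Phi_{0,N}$ at $v$ is invertible on $V\oplus Z$. So $\Phi_{0,N}$ maps a neighborhood of $v$ in this space diffeomorphically onto a neighborhood of $0$.

Since $\sum\tau_k^2=\infty$, Lemma 15 gives, for any small $\varepsilon<\eta$, a loop $(V',y)$ on $[N,N']$ with $V'\subset Z$, $\|y\|<\varepsilon$, all stepsizes above $1/\eta$, and an iterate of norm greater than $R$. Let $v'$ be the preimage of $y$ near $v$, and let $\rho'_k$, $k<N$, be its stepsizes. The $Z$-component of $v'$ is $\prod_{k<N}(I-\rho_k'B|_Z)^{-1}y\in V'$. Hence $v'\in V\oplus V'$.

The derivative of $\Phi_{0,N}$ at $v'$ is injective on this finite-dimensional invariant subspace, and so it is invertible there. The derivative of $\Phi_{N,N'}$ at $y$ is invertible on $V'$ by definition. On $V$ it equals $\prod_{N\le k<N'}(I-\rho_kB)$, which is invertible because these $\rho_k$ exceed $1/\eta$. Thus $(V\oplus V',v')$ is a loop on $[0,N']$, and the claim is proved.

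Having an iterate of norm greater than $R$ at a given time, without having stopped earlier, is an open condition on the starting point. Beginning with the trivial loop, we therefore obtain nested closed balls in $(\ker B)^\perp$, centered at starting points of loops and with radii tending to zero, such that every orbit from the $i$th ball has an iterate of norm greater than $i$. Their common point has an unbounded orbit. □

*Remark 17.* Suppose that $B$ has no singular continuous spectrum in some interval $(0,\varepsilon)$. Then either its positive eigenvalues accumulate at zero or it is absolutely continuous near zero. Lemma 3 and Theorems 11 and 16 therefore cover every such problem.

## 5. Critical Exponents for the Split Equality Problem

Let $A_1:H_1\to H_3$ and $A_2:H_2\to H_3$ be bounded linear operators between Hilbert spaces. The unconstrained case of the split equality problem [12] asks for $(x,y)$ with
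$$A_1x=A_2y.\tag{P2}$$
As observed in [3], this is problem (P1) on $H_1\times H_2$, with $\mathbf A(x,y)=A_1x-A_2y$, $\mathbf U=I$, and $\mathbf T=0$. With $d_n=A_1x_n-A_2y_n$, method (1) becomes
$$(x_{n+1},y_{n+1})=(x_n,y_n)-\tau_n\frac{(A_1^*d_n,\,-A_2^*d_n)}{\big(\|A_1^*d_n\|^2+\|A_2^*d_n\|^2\big)^{1/2}}.\tag{24}$$

**Theorem 18.** *Let $k_1,k_2$ be real integrable functions supported in $[-1/4,1/4]$, not both zero, and let $A_i$ be convolution with $k_i$. Let the steps be given by (3).*

*(i) On $L^2(\mathbb R)$, method (24) converges weakly from every initial guess if and only if $\alpha\ge1/4$.*

*(ii) On $L^2(\mathbb R/\mathbb Z)$, it does so if and only if $\alpha>1/2$.*

*Proof.* Here $B=\mathbf A^*\mathbf A$. On the orthogonal complements of their kernels, $B$ and $\mathbf A\mathbf A^*=A_1A_1^*+A_2A_2^*$ are unitarily equivalent. The latter is the Fourier multiplier with symbol $h=|\hat k_1|^2+|\hat k_2|^2$. This function is real analytic, is not identically zero, and vanishes at infinity.

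(i) The critical points of $h$ are isolated, so preimages of null sets under $h$ are null. Hence the multiplier is absolutely continuous, with spectrum $[0,\max h]$. Corollary 12 applies.

(ii) A nonzero function that vanishes on an arc is not a trigonometric polynomial. So infinitely many of the eigenvalues $h(2\pi n)$ are positive, and they tend to zero. Theorem 16 applies. □

## 6. Conclusions

For consistent problems with self-adjoint affine demicontractive mappings and no singular continuous spectrum near zero, we found all exponents $\alpha\in(0,1]$ for which the step lengths $n^{-\alpha}$ give weak convergence from every initial guess. The threshold depends on the type of the spectrum as well as its location: the same compactly supported convolution kernels give $1/4$ on the line and $1/2$ on the circle. We have not determined the threshold for general singular continuous spectrum, nor whether the convergence in Corollary 12 is always strong at $\alpha=1/4$.
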